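# An $\tilde O(\epsilon^{-1/4})$ scheme for isotropic total variation minimization in two dimensions with a smooth, strongly convex data term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the isotropic total variation of a two-dimensional image of $n$ pixels plus a $\sigma$-strongly convex data term. Weiss, Blanc-Féraud and Aubert obtained a solution of precision $\epsilon$ in $O((n/\sigma\epsilon)^{1/2})$ iterations, and later accelerated schemes have the same exponent. We lower the exponent to $1/4$ when the data term also has an $L$-Lipschitz derivative and a computable proximal map. Up to logarithmic factors, our deterministic scheme needs $(n/\sigma\epsilon)^{1/4}+(L/\sigma)^{1/2}$ proximal evaluations and as many arithmetic operations per pixel. This count assumes exact arithmetic and fast matrix multiplication. With the ordinary matrix product, the exponent of $n/\sigma\epsilon$ in the operation count is $3/8$. The scheme follows a central path by operator splitting on overlapping tiles. Its main property is that each local problem needs only logarithmically many Newton steps on average. We apply it to the Rudin–Osher–Fatemi model, in Lagrangian and constrained form, and to deconvolution with an invertible kernel.

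**Key words.** total variation minimization, complexity, domain decomposition, Peaceman–Rachford splitting, self-concordance, nested dissection

**AMS subject classifications.** 65K05, 65K10, 68U10, 90C25

## 1. Introduction

This paper concerns the worst-case cost of solving

$$\min_{u\in\mathbb R^n}E(u),\qquad E(u)=\|\nabla u\|_1+F(u).\tag{1.1}$$

Here $u$ is a two-dimensional image, $\|\nabla u\|_1$ is its discrete isotropic total variation, and $F$ is $\sigma$-strongly convex. The basic example is the Rudin–Osher–Fatemi (ROF) model [23], where $F(u)=\gamma|u-f|_2^2$. Since $E$ is a sum over pixels, we often write the precision as $\epsilon=\delta n$.

Weiss, Blanc-Féraud and Aubert [24, Theorem 6.1 and Proposition 6.2] applied Nesterov's scheme [19] to the dual of (1.1), which Chambolle had used for ROF [3]. After $N$ iterations, their energy error is $O(n/\sigma N^2)$ and their distance to the minimizer is $O(\sqrt n/\sigma N)$. The schemes of Beck and Teboulle [1] and of Chambolle and Pock [5] have the same order, and cost $O(n(\sigma\delta)^{-1/2})$ operations on the ROF model. To our knowledge, no published bound that is nearly linear in $n$ has a smaller exponent in $\delta$.

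Suppose in addition that $F$ has an $L$-Lipschitz derivative and that its proximal map is available. For every even integer $\ell\ge\sqrt{L/\sigma}$, we compute an image $u$ such that

$$E(u)-E(\bar u)\le\frac{1100\,n}{\sigma\ell^4},\qquad |u-\bar u|_2\le\frac{47\sqrt n}{\sigma\ell^2},\tag{1.2}$$

where $\bar u$ is the minimizer. With fast matrix multiplication and exact arithmetic, this takes $\tilde O(\ell)$ proximal evaluations and $\tilde O(n\ell)$ other operations. The notation $\tilde O$ hides logarithmic factors. For ROF with $f\in[0,1]^n$, the cost of precision $\delta n$ is

$$O\big(n\,(1+(\gamma\delta)^{-1/4})\log^5(1/\delta)\big).$$

We cover the image by overlapping tiles of side $\ell$ and couple them by a quadratic penalty. This changes the energy by $O(n/\sigma\ell^4)$, and a splitting method resolves the coupling in $\tilde O(\ell)$ iterations. Each iteration requires a total variation problem to be solved on every tile, for which an interior point method takes $\tilde O(\ell)$ Newton steps. The product of these two counts only gives back the rate of [24].

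Our contribution is to make the two counts add. We decrease the barrier parameter during the splitting iteration, and we show that the iteration then controls the total displacement of the local solutions in the geometry of the barrier.

The paper is organized as follows.

- Section 2 fixes the notation and the assumptions.
- Section 3 reviews earlier approaches and the tools we borrow.
- Section 4 presents the scheme and proves the main theorem.
- Section 5 treats three applications.
- Sections 6 and 7 discuss the scope of the result.
- The appendix analyzes the local Newton method and the linear algebra.

## 2. Notations and definitions

### 2.1. Notations

Let $\Omega=\{1,\dots,n_x\}\times\{1,\dots,n_y\}$, $n=n_xn_y$ and $X=\mathbb R^\Omega$, with Euclidean norm $|\cdot|_2$. The discrete gradient is

$$(\nabla u)_i=(u_{i+e_1}-u_i,\ u_{i+e_2}-u_i),$$

where a component is zero if the neighbor lies outside $\Omega$. The *stencil* of $i$ is $\mathrm{st}(i)=\{i,i+e_1,i+e_2\}\cap\Omega$.

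For a family $g=(g_i)$ of vectors of $\mathbb R^2$, we put $\|g\|_p=(\sum_i|g_i|^p)^{1/p}$, where $|g_i|$ is the Euclidean length. We write $J(u)=\|\nabla u\|_1$. Derivatives of functions are denoted by primes.

### 2.2. Assumptions and recalls of convex optimization

We assume throughout that

**(H)** $F-\frac\sigma2|\cdot|_2^2$ is convex for some $\sigma>0$, and $F'$ is $L$-Lipschitz on $X$.

We are given $\sigma$, $L$, the number $\Gamma=1+|F'(0)|_2^2/n$, and the proximal map

$$\mathrm{prox}_{tF}(y)=\arg\min_u\Big(tF(u)+\tfrac12|u-y|_2^2\Big).$$

An *$\epsilon$-solution* of (1.1) is an image $u$ with $E(u)\le E(\bar u)+\epsilon$.

We count exact operations on real numbers, including comparisons, square roots and sines. We fix $\omega\in[5/2,3]$ and a method that multiplies $k\times k$ matrices in $O(k^\omega)$ operations. The value $\omega=5/2$ is admissible [9]. A nonsingular matrix can be inverted at the same order of cost [2].

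A convex function $\phi$ on an open convex set is *self-concordant* if it is $C^3$, tends to $+\infty$ at the boundary, and satisfies $|\phi'''(x)[h,h,h]|\le2|h|_x^3$, where $|h|_x^2=\langle\phi''(x)h,h\rangle$. We only use functions with positive definite Hessians. The dual of the norm $|\cdot|_x$ is written $|\cdot|_x^*$.

Sums and Legendre conjugates of such functions are self-concordant [20, Chapter 2]. With $r=|y-x|_x$, they satisfy [18, Section 4.1]

$$\langle\phi'(y)-\phi'(x),y-x\rangle\ge\frac{r^2}{1+r},\tag{2.1}$$

and, if $r<1$,

$$(1-r)^2\phi''(x)\preceq\phi''(y)\preceq(1-r)^{-2}\phi''(x).\tag{2.2}$$

For $r\le1/2$, integration of (2.2) gives

$$|\phi'(y)-\phi'(x)-\phi''(x)(y-x)|_x^*\le2r^2,\qquad \langle\phi'(y)-\phi'(x),y-x\rangle\le2r^2.\tag{2.3}$$

## 3. Classical approaches

### 3.1. Methods with global steps

Second order cone programming [13] depends only logarithmically on the precision, but its worst-case bound involves about $\sqrt n$ linear systems on the whole image. Chin, Mądry, Miller and Peng [7] reach relative precision $\eta$ in time $\tilde O(n^{4/3}\eta^{-8/3})$ with Laplacian solvers. Parametric maximum flows solve the anisotropic ROF model exactly [4]. They rely on a coarea formula which the isotropic discretization does not satisfy.

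### 3.2. Decomposition and barrier methods

Overlapping decompositions based on partitions of unity are analyzed for the dual ROF problem in [6, 21]. These analyses count outer iterations and take the local solver as given. Peaceman–Rachford splitting for monotone operators goes back to [16], and the contraction factor we use is that of [12]. Barriers are combined with Lagrangian decomposition in [17] and with operator splitting in [15, 22].

Our linear algebra is an adaptation of known techniques. It combines nested dissection [11], delayed low-rank updates on a dyadic schedule [8, 14], and the updating of Schur complements along a separator tree. Dong, Goranci, Li, Sachdeva and Ye [10] used these tools to solve planar linear programs in time $\tilde O(n^{3/2})$. The new estimate is Proposition 4.6 below, which Proposition 4.3 turns into a count of Newton steps.

## 4. A new algorithm for smooth, strongly convex data terms

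Replacing $F$ by $\sigma F(\cdot/\sigma)$ multiplies the minimizer and the energy by $\sigma$. It replaces $(\sigma,L)$ by $(1,L/\sigma)$ and leaves $\Gamma$ unchanged. We therefore describe and analyze the scheme for $\sigma=1$. We fix an even integer $\ell\ge2$ with $\ell^2\ge L$.

### 4.1. How to localize the total variation?

We use the sine and cosine windows familiar from localization formulas in spectral theory. Put $c_0(t)=|\sin(\pi t/\ell)|$ and $c_1(t)=|\cos(\pi t/\ell)|$. For $a\in\{0,1\}^2$ and $i,j\in\Omega$, define

$$\chi^a(x,y)=c_{a_1}(x)c_{a_2}(y),\qquad \theta_i^a=\chi^a(i)^2,\qquad w_j^a=\chi^a\big(j-(\tfrac12,\tfrac12)\big)^2.$$

Then $\sum_a\theta_i^a=\sum_aw_j^a=1$.

The zeros of $c_0$ and $c_1$ are integers. At a half-integer $t$, each of these functions therefore satisfies $c(t)\ge\sin(\pi/2\ell)$, and $c(t\pm\frac12)\le c(t)+\sin(\pi/2\ell)\le2c(t)$. Hence

$$w_j^a>0,\qquad\theta_i^a\le16\,w_j^a\quad\text{for }j\in\mathrm{st}(i).\tag{4.1}$$

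The map $(\chi^a)_a:\mathbb R^2\to\mathbb R^4$ is $(\pi/\ell)$-Lipschitz. Indeed, before absolute values are taken, its two partial derivatives are orthogonal and have length $\pi/\ell$. Together with (4.1), this gives, for $j\in\mathrm{st}(i)$,

$$\sum_a\frac{(\theta_i^a-w_j^a)^2}{w_j^a}\le25\sum_a\Big(\sqrt{\theta_i^a}-\sqrt{w_j^a}\Big)^2\le\frac{25\pi^2}{2\ell^2}.\tag{4.2}$$

We work with four copies $v=(v^a)_a$ of the image, in the Euclidean space $V=X^4$ with norm

$$|v|^2=\sum_{a,j}w_j^a(v_j^a)^2.$$

We identify $u\in X$ with $(u,u,u,u)$, which preserves the norm. The orthogonal projector onto $X$ is $(Pv)_j=\sum_aw_j^av_j^a$. Define

$$(Bv)_{a,i}=\theta_i^a(\nabla v^a)_i,\qquad G(v)=F(Pv)+\frac{\ell^2}2|v-Pv|^2,\qquad\mathcal E(v)=\|Bv\|_1+G(v).$$

The family $Bv$ consists of $4n$ vectors of $\mathbb R^2$. The adjoint $B^*$ and the derivative $G'$ refer to the scalar product of $V$. By (4.1), $\sum_{a,i}\theta_i^a|(\nabla v^a)_i|^2\le128|v|^2$. Since $\theta_i^a\le1$ and $\sum_{a,i}\theta_i^a=n$, it follows that

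$$\|Bv\|_2\le12|v|,\qquad\|Bv\|_1\le12\sqrt n\,|v|.\tag{4.3}$$

Cut the copy $a$ between the abscissas $t$ and $t+1$ whenever $c_{a_1}(t)=0$, and between the ordinates $t$ and $t+1$ whenever $c_{a_2}(t)=0$. We call the resulting rectangles *tiles*. A tile $T$ has $|T|\le\ell^2$ pixels, and $\sum_T|T|=4n$. If the stencil of $i$ crosses a cut of the copy $a$, then $\theta_i^a=0$. Thus $B$ acts on each tile separately.

**Proposition 4.1.** *For every $v\in V$,*

$$E(Pv)-E(\bar u)\le\mathcal E(v)-\min\mathcal E+\frac{1013\,n}{\ell^4}.$$

*Proof.* Let $u=Pv$ and $d_j^2=\sum_aw_j^a(v_j^a-u_j)^2$. For $j\in\mathrm{st}(i)$, put

$$\eta_{ij}=\sum_a\theta_i^a(v_j^a-u_j)=\sum_a(\theta_i^a-w_j^a)(v_j^a-u_j).$$

By (4.2), $|\eta_{ij}|\le5\pi d_j/(\sqrt2\,\ell)$. The nonzero components of $\sum_a(Bv)_{a,i}-(\nabla u)_i$ have the form $\eta_{ij}-\eta_{ii}$ with $j=i+e_1$ or $j=i+e_2$. When we sum over $i$, each $d_j$ occurs at most four times. Therefore

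$$J(u)-\|Bv\|_1\le\frac{45}\ell\sum_jd_j\le\frac{45\sqrt n}\ell|v-Pv|\le\frac{\ell^2}2|v-Pv|^2+\frac{1013\,n}{\ell^4}.$$

This shows that $E(u)\le\mathcal E(v)+1013\,n/\ell^4$. Finally, $\mathcal E=E$ on $X$, so $\min\mathcal E\le E(\bar u)$. ∎

The function $G$ is $1$-strongly convex, and $G'$ is $\ell^2$-Lipschitz. Its proximal map in $V$ is

$$\mathrm{prox}_{G/\ell}(y)=\mathrm{prox}_{F/\ell}(Py)+\frac{y-Py}{\ell+1}.\tag{4.4}$$

The reflection $C=2\,\mathrm{prox}_{G/\ell}-\mathrm{Id}$ satisfies [12]

$$|C(y)-C(y')|\le\beta|y-y'|,\qquad\beta=\frac{\ell-1}{\ell+1}.\tag{4.5}$$

To check this, let $h$ be the difference of the two proximal points and $p$ the difference of the values of $G'$ at these points. Then $y-y'=h+p/\ell$ and $C(y)-C(y')=h-p/\ell$. Expand both squared norms and use $\langle h,p\rangle\ge(\ell^2|h|^2+|p|^2)/(1+\ell^2)$, which is [18, Theorem 2.1.12].

### 4.2. How to smooth the local terms?

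Let $\psi:\mathbb R^2\to\mathbb R$ be the conjugate of the self-concordant barrier $-\log(1-|q|^2)$ of the unit disc. Put $s(\xi)=1+\sqrt{1+|\xi|^2}$. Inverting the derivative of the barrier gives

$$q(\xi):=\psi'(\xi)=\frac{\xi}{s(\xi)},\qquad 1-|q(\xi)|^2=\frac2{s(\xi)},\qquad H(\xi):=\psi''(\xi)=\big(s(\xi)\,\mathrm{Id}+\xi\xi^T\big)^{-1}.$$

In particular,

$$|q(\xi)|<1,\qquad H(\xi)\preceq\tfrac12\mathrm{Id},\qquad|H(\xi)\xi|\le1,\qquad|\xi|-\langle q(\xi),\xi\rangle=\frac{2|q(\xi)|}{1+|q(\xi)|}\le1.\tag{4.6}$$

For a family $\xi$ of vectors, $q(\xi)$ and $H(\xi)$ act componentwise, and $\Psi(\xi)$ is the sum of the values of $\psi$. We replace $\|Bv\|_1$ by $\mu\Psi(Bv/\mu)$, with $\mu>0$. We measure displacements by

$$D(\xi,\xi')=\langle q(\xi)-q(\xi'),\,\xi-\xi'\rangle\ge0.$$

Applying (2.1) to $\Psi$ and to its conjugate gives, with $D=D(\xi,\xi')$,

$$|\xi'-\xi|_\xi\le D+\sqrt D,\qquad|q(\xi')-q(\xi)|_\xi^*\le D+\sqrt D.\tag{4.7}$$

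The next lemma will show that a relative change $\eta$ of $\mu$ violates monotonicity only to second order.

**Lemma 4.2.** *For $\xi,\xi'\in\mathbb R^2$ and $\eta\ge0$,*

$$\big\langle q(\xi')-q(\xi),\ \xi'-(1+\eta)\xi\big\rangle\ge\tfrac12\big(D(\xi,\xi')-\eta^2\big).$$

*Proof.* Write $\xi=sq$ and $\xi'=s'q'$, so that $|q'|^2-|q|^2=2/s-2/s'$. Then

$$D:=D(\xi,\xi')=\frac{s+s'}2|q-q'|^2+\frac{(s-s')^2}{ss'}.$$

Moreover,

$$\langle q'-q,\xi\rangle\le\frac s2\big(|q'|^2-|q|^2\big)=\frac{s'-s}{s'}\le\sqrt D.$$

The last step is trivial if $s'\le s$, and otherwise follows from $s'\ge\sqrt{ss'}$. The left-hand side of the claim is thus at least $D-\eta\sqrt D\ge(D-\eta^2)/2$. ∎

### 4.3. How to solve the local problems?

On each tile $T$ we have to approximate

$$v^\star=\arg\min_v\Big(\mu\Psi(Bv/\mu)+\frac\ell2|v-z|^2\Big).\tag{4.8}$$

In this subsection, all vectors, norms and operators are restricted to $T$. We put $\xi^\star=Bv^\star/\mu$ and $\zeta=|T|/(64\ell^3)$. The state of the following method is a family $\xi$, which need not belong to the range of $B$.

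> **Algorithm 1: damped Newton method on a tile**
>
> **Input:** $z$, $\mu$ and a starting state $\xi$. Repeat the following steps.
>
> 1. Find $v$ such that, with $d=Bv/\mu-\xi$, the residual
> $$e=\ell(v-z)+B^*\big(q(\xi)+H(\xi)d\big)$$
> satisfies $|e|^2\le\ell\mu\zeta/2$.
> 2. Set $\lambda=|d|_\xi$. If $\lambda^2\le\zeta$, return $(v,\xi)$.
> 3. Replace $\xi$ by $\xi+\tau d$, where $\tau=1/(12(1+\lambda^2))$.

Step 1 is the approximate solution of one linear system.

**Proposition 4.3.** *Let $D_0=D(\xi,\xi^\star)$ for the starting state $\xi$. Algorithm 1 stops after $O(D_0+\log\ell)$ linear systems. Its output satisfies*

$$\frac\ell\mu|v-v^\star|^2+D(\xi,\xi^\star)\le8\zeta.\tag{4.9}$$

*Each update in step 3 satisfies $|\tau d|_\xi\le1/24$.*

The proof is in Section 8.1. The usual bound for damped Newton steps involves the initial gap in the whole objective (4.8). That gap includes the quadratic term, and our estimate of it would be too large by a factor $\ell$. The quantity $D_0$ involves the barrier alone.

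### 4.4. The scheme and its complexity

> **Algorithm 2: path following by splitting on tiles** (for $\sigma=1$)
>
> **Input:** an even integer $\ell\ge\sqrt L$.
>
> Set $\mu_k=\Gamma(1+1/\ell)^{-k}$, and let $N$ be the first index with $\mu_N\le\ell^{-6}$. Set $z_0=0$, $\tilde v_0=0$ and $\tilde\xi_0=0$.
>
> For $k=0,\dots,N$:
>
> 1. If $k\ge1$, run Algorithm 1 on every tile with input $(z_k,\mu_k,\tilde\xi_{k-1})$. Collect the outputs in $(\tilde v_k,\tilde\xi_k)$.
> 2. Set $x_k=\mathrm{prox}_{G/\ell}(2\tilde v_k-z_k)$, using (4.4).
> 3. Set $z_{k+1}=z_k+2(x_k-\tilde v_k)$.
>
> **Output:** $u=Px_N$.

**Theorem 4.4.** *Assume (H). Let $\ell\ge\sqrt{L/\sigma}$ be an even integer, and put $\Lambda=\log(n\ell\Gamma)$. Algorithm 2, applied after the normalization above, yields an image $u$ satisfying (1.2). It can be implemented with $O(\ell\log(\ell\Gamma))$ evaluations of the proximal map of $F$ and*

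$$O\big(n\,\ell^{\,\omega-3/2}\Lambda^5\big)$$

*other operations. In particular, with $\omega=5/2$, an $\epsilon$-solution is obtained with $O(n\ell\Lambda^5)$ such operations, where*

$$\ell=O\Big(\big(n/\sigma\epsilon\big)^{1/4}+\big(L/\sigma\big)^{1/2}\Big).$$

The proof needs two more results. The first concerns slowly varying linear systems and is proved in Section 8.2.

**Lemma 4.5.** *Let $T$ be a rectangle of $m$ pixels. Let $A^t=\sum_{i\in T}A_i^t$, for $0\le t\le M$, be positive definite matrices, where $A_i^t$ is positive semidefinite and supported on $\mathrm{st}(i)\cap T$. Suppose that they are revealed one at a time, together with numbers $\alpha_i^t\ge0$ such that*

$$e^{-\alpha_i^t}A_i^{t-1}\preceq A_i^t\preceq e^{\alpha_i^t}A_i^{t-1},\qquad\sum_i(\alpha_i^t)^2\le1.$$

*One can maintain a matrix $\tilde A$ with $e^{-2}A^t\preceq\tilde A\preceq e^2A^t$, such that applying $\tilde A^{-1}$ costs $O(m\log2m)$ operations. The total cost of maintaining it is*

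$$O\big(m^{\omega/2}\log2m+M\,m^{\omega/2-1/4}\log^32m\big).$$

### 4.5. How far do the local solutions move?

Let $v_k\in V$ be the exact solution of (4.8) on all tiles, for the data $(z_k,\mu_k)$ produced by Algorithm 2. Put $\xi_k=Bv_k/\mu_k$, $q_k=q(\xi_k)$ and $\varepsilon_k=|\tilde v_k-v_k|$. The optimality condition, and (4.9) summed over the tiles, give

$$B^*q_k=\ell(z_k-v_k),\qquad\ell\,\varepsilon_k^2\le\frac{\mu_kn}{2\ell^3}.\tag{4.10}$$

These relations also hold for $k=0$, since $v_0=0$.

**Proposition 4.6.** *For $0\le k\le N$,*

$$r_k:=\frac\ell{\mu_k}|z_{k+1}-z_k|^2\le\frac{18\,n}\ell.\tag{4.11}$$

*Moreover,*

$$\sum_{k=1}^ND(\xi_{k-1},\xi_k)\le\frac{33\,Nn}{\ell^2}.\tag{4.12}$$

Thus the displacement per iteration and per $\ell^2$ pixels is bounded on average.

*Proof.* Put $y_k=2v_k-z_k$ and $D_k=D(\xi_{k-1},\xi_k)$. By (4.10), $z_k=v_k+B^*q_k/\ell$ and $y_k=v_k-B^*q_k/\ell$. Hence

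$$\ell|y_k-y_{k-1}|^2=\ell|z_k-z_{k-1}|^2-4\big\langle q_k-q_{k-1},\ \mu_k\xi_k-\mu_{k-1}\xi_{k-1}\big\rangle.$$

We have $\mu_{k-1}=(1+1/\ell)\mu_k$. Apply Lemma 4.2 with $\eta=1/\ell$ to each of the $4n$ components. This gives

$$\frac\ell{\mu_k}|y_k-y_{k-1}|^2\le\Big(1+\frac1\ell\Big)r_{k-1}-2D_k+\frac{8n}{\ell^2}.\tag{4.13}$$

Steps 2 and 3 say that $z_{k+1}=C(2\tilde v_k-z_k)$. By (4.5),

$$|z_{k+1}-z_k|\le\beta|y_k-y_{k-1}|+2(\varepsilon_k+\varepsilon_{k-1}).$$

Use $(\beta a+b)^2\le\beta a^2+b^2/(1-\beta)$ and $1/(1-\beta)\le\ell$. By (4.10), we get

$$r_k\le\beta\frac\ell{\mu_k}|y_k-y_{k-1}|^2+\frac{8\ell^2}{\mu_k}(\varepsilon_k^2+\varepsilon_{k-1}^2)\le\beta\frac\ell{\mu_k}|y_k-y_{k-1}|^2+\frac{10n}{\ell^2}.$$

Now $\beta(1+1/\ell)=1-1/\ell$ and $1/3\le\beta\le1$. Inserting (4.13) yields

$$r_k+\frac23D_k\le\Big(1-\frac1\ell\Big)r_{k-1}+\frac{18n}{\ell^2}.\tag{4.14}$$

At the first step, $\ell x_0+G'(x_0)=0$. Monotonicity of $G'$ gives $|x_0|\le|G'(0)|/\ell=|F'(0)|_2/\ell$. Since $z_1=2x_0$ and $\mu_0=\Gamma$, we obtain $r_0\le4n/\ell$. Then (4.11) follows from (4.14) by induction.

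Summing (4.14) gives $\frac23\sum_kD_k\le4n/\ell+18Nn/\ell^2$. The definition of $N$ implies $N\ge6\ell\log\ell\ge\ell$, and (4.12) follows. ∎

### 4.6. Proof of Theorem 4.4

**1. Precision.** Put $\Delta=\varepsilon_N+\frac12|z_{N+1}-z_N|$. By (4.10) and (4.11),

$$\Delta^2\le2\varepsilon_N^2+\tfrac12|z_{N+1}-z_N|^2\le10\mu_Nn/\ell^2.$$

Step 3 gives $|x_N-v_N|\le\Delta$. Step 2 gives $G'(x_N)=\ell(2\tilde v_N-z_N-x_N)$, so that

$$G'(x_N)+B^*q_N=\ell(\tilde v_N-v_N)-\frac\ell2(z_{N+1}-z_N).$$

This vector has norm at most $\ell\Delta$. The function $v\mapsto\langle q_N,Bv\rangle+G(v)$ is $1$-strongly convex and lies below $\mathcal E$. Consequently,

$$\min\mathcal E\ge\langle q_N,Bx_N\rangle+G(x_N)-\tfrac12\ell^2\Delta^2.$$

By (4.6), $\|Bv_N\|_1-\langle q_N,Bv_N\rangle\le4n\mu_N$. Using (4.3) to pass from $v_N$ to $x_N$, we find

$$\mathcal E(x_N)-\min\mathcal E\le4n\mu_N+24\sqrt n\,\Delta+\tfrac12\ell^2\Delta^2\le9n\mu_N+\frac{76\,n\sqrt{\mu_N}}\ell.\tag{4.15}$$

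Since $\mu_N\le\ell^{-6}$, this is at most $79n/\ell^4$. Proposition 4.1 now gives the first inequality of (1.2). The second follows from $E(u)-E(\bar u)\ge\frac\sigma2|u-\bar u|_2^2$.

**2. Number of linear systems.** We have $N=O(\ell\log(\ell\Gamma))$, and each iteration uses one proximal evaluation.

Fix a tile $T$. Let $a,b,c$ be the restrictions of $\tilde\xi_{k-1},\xi_{k-1},\xi_k$ to $T$, and put $D_{k,T}=D(b,c)$. We have the identity

$$D(a,c)=D(a,b)+D(b,c)+\langle q(a)-q(b),b-c\rangle+\langle q(b)-q(c),a-b\rangle.$$

By (4.9), $D(a,b)\le1$. Bounding the last two terms by (4.7), with the norms taken at $b$, gives $D(a,c)=O(1+D_{k,T})$. By Proposition 4.3, iteration $k$ therefore solves $O(D_{k,T}+\log\ell)$ systems on $T$.

Let $M_T$ be the total number of systems solved on $T$. Since $|T|\le\ell^2$, (4.12) gives

$$\sum_T|T|M_T=O\Big(\ell^2\sum_kD(\xi_{k-1},\xi_k)+nN\log\ell\Big)=O(nN\log\ell)=O(n\ell\Lambda^2).\tag{4.16}$$

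**3. Cost of one system.** On a tile of the copy $a$, the system in step 1 of Algorithm 1 has the quadratic form

$$v\mapsto\sum_{i\in T}\Big(\ell w_i^av_i^2+\frac1\mu\big\langle H(\xi_i)(Bv)_i,(Bv)_i\big\rangle\Big).$$

Let $A_i$ be the matrix of the $i$-th summand. Between two consecutive systems on $T$, exactly one of the following changes occurs.

- The state moves by $h$, with $\sum_i|h_i|_{\xi_i}^2\le24^{-2}$. By (2.2), we may take $\alpha_i=3|h_i|_{\xi_i}$.
- The parameter $\mu$ is divided by $1+1/\ell$. We may take $\alpha_i=1/\ell$.

In both cases $\sum_i\alpha_i^2\le1$, so Lemma 4.5 applies. Because $|T|\le\ell^2$ and $M_T\ge N\ge\ell$, its cost is $O(|T|M_T\,\ell^{\omega-5/2}\Lambda^3)$.

We solve a system $Av=b$ by iterating $v\leftarrow v+e^{-2}\tilde A^{-1}(b-Av)$ from $v=0$. Each iteration multiplies the error in the $A$-norm by at most $1-e^{-4}$. The following bounds hold in the norm of $V$.

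- By (4.3) and (4.6), the operator $\ell\,\mathrm{Id}+B^*HB/\mu$ has its spectrum in $[\ell,\ell+72/\mu]$, and $\mu\ge\ell^{-6}/2$.
- The right-hand side $\ell z-B^*(q-H\xi)$ has norm at most $\ell|z|+24\ell$. By (4.11), $|z|\le N\sqrt{18n\Gamma}$.
- The squared tolerance $\ell\mu\zeta/2$ is at least $\ell^{-8}/256$.

Hence $O(\Lambda)$ iterations suffice, at a cost of $O(|T|\Lambda^2)$ per system. Summing over the tiles with (4.16) gives $O(n\ell^{\omega-3/2}\Lambda^5)$ operations. ∎

## 5. Some application examples

In this section we take $\omega=5/2$.

### 5.1. Denoising: $F(u)=\gamma|u-f|_2^2$

For this model the logarithmic dependence on $n$ can be removed.

**Corollary 5.1.** *Let $f\in[0,1]^n$, $\gamma>0$ and $0<\delta\le1/2$. A $\delta n$-solution of the ROF problem can be computed in $O\big(n(1+(\gamma\delta)^{-1/4})\log^5(1/\delta)\big)$ operations.*

*Proof.* If $\gamma\le\delta$, the image $0$ is a $\delta n$-solution. If $\gamma\ge2/\delta$, so is $f$, because

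$$J(f)-J(u)\le\sqrt{8n}\,|u-f|_2\le\gamma|u-f|_2^2+2n/\gamma.$$

Otherwise, cut the image every $\lceil4/\delta\rceil$ rows and columns. This separates at most $\delta n/2$ pairs of neighbors. Let $E_0$ be the sum of the ROF energies of the pieces. Then $E_0\le E$ everywhere, and $E\le E_0+\delta n/2$ on $[0,1]^n$.

Apply Theorem 4.4 to each piece, with precision $\delta/2$ per pixel. Here $\sigma=L=2\gamma$, $\Gamma\le1+4\gamma^2$ and $\ell=O((\gamma\delta)^{-1/4})$. Thus $\Lambda=O(\log(1/\delta))$, and the proximal map is explicit. Finally, truncate the result to $[0,1]$. This does not increase $E_0$, and it gives a $\delta n$-solution. ∎

### 5.2. Denoising under a constraint

Consider

$$\bar J=\min\{J(u):\ |u-f|_2^2\le\alpha^2\},\qquad\alpha>0.\tag{5.1}$$

We assume that no constant image is feasible, since the problem is trivial otherwise. The constraint then has a Lagrange multiplier $\bar\gamma>0$.

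**Corollary 5.2.** *Let $f\in[0,1]^n$ and $0<\delta\le1/2$. Without knowing $\bar\gamma$, one can compute a feasible $u$ with $J(u)\le\bar J+\delta n$ in $O\big(n(1+(\bar\gamma\delta)^{-1/4})\log^6(1/\delta)\big)$ operations.*

*Proof.* Put $c(u)=|u-f|_2^2-\alpha^2$ and $\epsilon=\delta n/2$. Call a pair $(u,\gamma)$ *good* if $J(u)+\gamma c(u)\le\bar J+\epsilon$. Every $\epsilon$-solution of the ROF problem with parameter $\gamma$ gives a good pair.

We maintain two good pairs with $\gamma_-<\gamma_+$ and $c(u_-)>0\ge c(u_+)$. Initially they are $(0,0)$ and $(f,J(f)/\alpha^2)$. While $(\gamma_+-\gamma_-)|c(u_+)|>\epsilon$, we apply Corollary 5.1 at the midpoint of $[\gamma_-,\gamma_+]$ and replace one pair according to the sign of $c$. Since $|c(u_+)|\le\alpha^2$ and $J(f)\le\sqrt2\,n$, there are $O(\log(1/\delta))$ steps.

The multiplier satisfies $J(u_+)+\bar\gamma c(u_+)\ge\bar J$, so $(\bar\gamma-\gamma_+)|c(u_+)|\le\epsilon$. The loop therefore stops whenever $\gamma_+\le\bar\gamma/2$. Hence every midpoint used is at least $\bar\gamma/4$, which gives the stated cost.

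At the end, choose $t\in[0,1]$ with $tc(u_-)+(1-t)c(u_+)=0$. By convexity, $u=tu_-+(1-t)u_+$ is feasible and

$$J(u)\le\bar J+\epsilon+(1-t)(\gamma_+-\gamma_-)|c(u_+)|\le\bar J+\delta n.\qquad∎$$

### 5.3. Deconvolution: $F(u)=\gamma|h\star u-f|_2^2$

Suppose that the convolution is periodic and that the modulus of its Fourier multiplier lies in $[h_-,h_+]$, with $h_->0$. Then (H) holds with $\sigma=2\gamma h_-^2$ and $L=2\gamma h_+^2$. The proximal map costs two fast Fourier transforms. Theorem 4.4 gives a $\delta n$-solution in

$$\tilde O\Big(n\big((\gamma h_-^2\delta)^{-1/4}+h_+/h_-\big)\Big)$$

operations. The corresponding bound from [24] is $\tilde O\big(n(\gamma h_-^2\delta)^{-1/2}\big)$.

## 6. Discussion

### 6.1. Comparisons with other methods

The table gives the number of operations needed for a $\delta n$-solution of the ROF problem, for fixed $\gamma$ and up to logarithmic factors.

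| Method | Operations |
|---|---|
| Projected gradient on the dual problem | $n\,\delta^{-1}$ |
| Accelerated first order schemes [24, 1, 5] | $n\,\delta^{-1/2}$ |
| Algorithm 2 with the ordinary matrix product | $n\,\delta^{-3/8}$ |
| Algorithm 2 with fast matrix multiplication | $n\,\delta^{-1/4}$ |

An iteration of a first order scheme transmits information between neighboring pixels. An iteration of Algorithm 2 transmits it across a whole tile. With fast matrix multiplication, its amortized cost is the same up to logarithmic factors.

### 6.2. Limits of the result

Our hypotheses differ from those of [24, Theorem 6.1] in two ways. We use the proximal map of $F$ instead of the derivative of its conjugate, and we require $F'$ to be Lipschitz. The rate $\ell^{-4}$ is proved only for $\ell\ge\sqrt{L/\sigma}$. General convex constraints, which [24] also treats, are outside the scope of Theorem 4.4.

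The operation count is specific to two dimensions, where a dense matrix on the boundary of a tile has about as many entries as the tile has pixels. The constants and logarithmic factors are large, rounding errors are not analyzed, and we report no numerical experiments. We therefore make no claim about practical speed.

## 7. Conclusion

For smooth, strongly convex data terms with fixed $L/\sigma$, the error of planar isotropic total variation minimization can be made to decay like the inverse fourth power of the work per pixel, up to logarithmic factors and with fast matrix multiplication. The gain comes from inequality (4.14), which controls at once the residual of the splitting and the work of the local Newton methods. We do not know whether the exponent $1/4$ is optimal.

## 8. Appendix

### 8.1. Proof of Proposition 4.3

Write $q=q(\xi)$, $q^\star=q(\xi^\star)$, $H=H(\xi)$ and $D=D(\xi,\xi^\star)$. Subtract the optimality condition $\ell(v^\star-z)+B^*q^\star=0$ from the definition of the residual $e$, and take the scalar product with $(v-v^\star)/\mu$. Since $B(v-v^\star)/\mu=\xi+d-\xi^\star$, we obtain

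$$\frac\ell\mu|v-v^\star|^2+\langle q-q^\star+Hd,\ \xi-\xi^\star+d\rangle=\frac{\langle e,v-v^\star\rangle}\mu\le\frac\ell{2\mu}|v-v^\star|^2+\frac\zeta4.$$

Put $\dot D=\langle Hd,\xi-\xi^\star\rangle+\langle q-q^\star,d\rangle$. This is the derivative of $D(\cdot,\xi^\star)$ at $\xi$ in the direction $d$. The previous inequality reads

$$\frac\ell{2\mu}|v-v^\star|^2+D+\lambda^2+\dot D\le\frac\zeta4.\tag{8.1}$$

*Suppose that the algorithm stops.* Then $\lambda^2\le\zeta\le1/64$. By (4.7),

$$|\dot D|\le2\lambda(D+\sqrt D)\le D/2+4\lambda^2.$$

Inserting this in (8.1) gives $\frac\ell{2\mu}|v-v^\star|^2+\frac D2\le4\zeta$, which is (4.9).

*Suppose that it does not stop.* Then $\zeta<\lambda^2$, and (8.1) gives $\dot D\le-D-\frac34\lambda^2$. The update $h=\tau d$ satisfies $|h|_\xi=\tau\lambda\le1/24$. With $q^+=q(\xi+h)$, the new value of $D$ is

$$D^+=D+\tau\dot D+\langle q^+-q-Hh,\ \xi-\xi^\star\rangle+\langle q^+-q,h\rangle.$$

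By (2.3) and (4.7), the last two terms sum to at most

$$2\tau^2\lambda^2(1+D+\sqrt D)\le3\tau^2\lambda^2(1+D)\le\frac\tau4(\lambda^2+D).$$

Here we used $3\tau\le1/4$ and $3\tau\lambda^2\le1/4$. Therefore

$$D^+\le D-\frac\tau2(D+\lambda^2).$$

In particular, $D$ never increases. An update with $\lambda\ge1$ lowers $D$ by at least $1/48$. An update with $\zeta<\lambda^2<1$ has $\tau\ge1/24$, and multiplies $D+\zeta$ by at most $47/48$. The number of updates is thus at most

$$48D_0+48\log(1+D_0/\zeta).$$

Since $\zeta\ge1/(64\ell^3)$, this is $O(D_0+\log\ell)$. ∎

### 8.2. Proof of Lemma 4.5

The case $m=1$ is trivial, so let $m\ge2$. We keep $\tilde A=\sum_i\tilde A_i$, where $\tilde A_i$ is the value of $A_i^t$ at the last time the index $i$ was *refreshed*.

**1. The refresh schedule.** Let $p$ be the least integer with $4^p\ge m$. When $2^p$ divides $t$, refresh all indices. Otherwise, for each $j$ such that $2^j$ divides $t$, refresh the indices $i$ with

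$$\sum_{t-2^j<t'\le t}\alpha_i^{t'}>\frac1p.$$

The time elapsed since the last refresh of $i$ is a union of at most $2p$ dyadic intervals, none of which triggered a refresh. The sum of the $\alpha_i^{t'}$ over this time is therefore at most $2$. This proves $e^{-2}A^t\preceq\tilde A\preceq e^2A^t$.

The vector of the sums over an interval of length $2^j$ has Euclidean norm at most $2^j$. Such an interval thus triggers at most $p^24^j$ refreshes. If $j\le p$ is maximal such that $2^j$ divides $t$, then $O(p^24^j)$ indices are refreshed at time $t$. This includes the case $j=p$. Keeping the sums costs $O(mp)$ per time step.

**2. The factorization.** Bisect $T$ recursively, always halving the longer side, down to single pixels. For a rectangle $R$ of this tree, let $\partial R$ be the set of variables that belong both to the stencil of a pixel of $R$ and to the stencil of a pixel of $T\setminus R$.

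These variables lie along the sides of $R$ created by cuts. If such a side has length $h$, the other dimension of $R$ is at least $h/3$, because it was the longer dimension when it was last halved. Hence $|\partial R|=O(\sqrt{|R|})$.

Let $\Sigma_R$ be the Schur complement of $\sum_{i\in R}\tilde A_i$ on $\partial R$. It is well defined, because the eliminated block is a principal submatrix of $\tilde A$. For a leaf $R=\{i\}$, put $\Phi_R=\tilde A_i$. For a rectangle with children $R_1,R_2$, put $\Phi_R=\Sigma_{R_1}+\Sigma_{R_2}$, a matrix on $\partial R_1\cup\partial R_2$.

Split the indices of $\Phi=\Phi_R$ into $\partial=\partial R$ and the remaining set $I$. Then $\Phi_{II}$ is positive definite and

$$\Sigma_R=\Phi_{\partial\partial}-\Phi_{\partial I}\Phi_{II}^{-1}\Phi_{I\partial}.$$

We store $\Phi$ and $\Phi_{II}^{-1}$ at every node. These matrices have order $O(\sqrt{|R|})$, and $\sum_R|R|=O(m\log m)$. Building them costs $O(m^{\omega/2}\log m)$. Block elimination from the leaves to the root, followed by back substitution, applies $\tilde A^{-1}$ in $O(m\log m)$ operations.

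**3. Refreshing $k$ indices.** We proceed from the leaves to the root. At each affected node, we hold the change of $\Phi$ in the factored form $\hat\Phi-\Phi=UW^T$, where hats denote new values. At a leaf, $U$ and $W$ have at most three columns. At other nodes, they are obtained by concatenating the factors passed up by the children. If the number of columns exceeds the order of $\Phi$, we multiply out and use the factors $\hat\Phi-\Phi$ and $\mathrm{Id}$. The number of columns is thus always $r=O(\min(k,\sqrt{|R|}))$.

The Woodbury formula gives $\hat\Phi_{II}^{-1}$ from $\Phi_{II}^{-1}$, with one inversion of order $r$. Next put

$$Z=\begin{pmatrix}-\Phi_{II}^{-1}\Phi_{I\partial}\\ \mathrm{Id}\end{pmatrix},$$

and define $\hat Z$ in the same way. Then $Z^T\Phi\hat Z=\Sigma_R$ and $Z^T\hat\Phi\hat Z=\hat\Sigma_R$, so that

$$\hat\Sigma_R-\Sigma_R=(Z^TU)(\hat Z^TW)^T.$$

We pass these two factors to the parent. They are computed without forming $Z$ or $\hat Z$.

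Every product at this node has one dimension equal to $r$ and the others $O(\sqrt{|R|})$. Cutting it into blocks of order $r$ shows that it costs $O(|R|\,r^{\omega-2})$. Since $\omega\ge5/2$, the whole refresh costs

$$O\big(m\,\min(k,\sqrt m)^{\omega-2}\log m\big)=O\big(k^{1/2}\,m^{\omega/2-1/4}\log m\big).$$

**4. Total cost.** For each $j\le p$, at most $M/2^j$ times $t\ge1$ have $j$ as their maximal level. At each of them $k^{1/2}=O(p2^j)$. Summing over $j$ gives $O(M\,m^{\omega/2-1/4}\log^3m)$ operations, in addition to the initial construction. ∎
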